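# Scheduling from the Ages Alone in Large Broadcast Wireless Networks: An Asymptotically Optimal Policy and Lower Bounds for Monotone Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station sends updates to $M$ clients over unreliable channels, in frames of $T$ slots, to minimize the weighted sum Age of Information (AoI). The Greedy policy of Kadota et al. serves the oldest client and needs neither channel statistics nor memory, but its guarantee is poor when the channels differ. We ask how far it can be improved.

We first construct a stationary randomized policy that sees only the current ages, the weights and the state of the current frame. It is within a factor $1+O(M^{-1/28})$ of optimal when $T$ is fixed and the weights and success probabilities lie in a fixed positive range. We then rule out such a guarantee for monotone policies, which never select a younger client with higher probability than an older client of the same weight. For every $T$, there are arbitrarily large networks of this kind in which every monotone policy loses a factor of at least $1.057$, even with unlimited memory and known channel statistics. For selection probabilities proportional to a common nondecreasing function of age, suitable networks force a factor $4/\pi-\varepsilon$, for every $\varepsilon>0$.

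## I. INTRODUCTION

Age of Information measures how long ago the newest update held by a destination was generated. It is small only when deliveries are both frequent and evenly spaced. A scheduler must therefore give each client the right delivery rate and keep to it regularly. That rate depends on the channel: in large networks with equal weights, it is proportional to the square root of the success probability.

Kadota, Sinha, Uysal-Biyikoglu, Singh and Modiano [1] analyze four policies for this problem. Their optimized Randomized, Max-Weight and Whittle's Index policies take the success probabilities as input. Only Greedy works without them. It is optimal in symmetric networks, but its guarantee grows without bound as the channels become dissimilar, and [1, Sec. III] cautions that decisions based only on the ages may be suboptimal. Greedy is restricted in two ways: it sees only the ages, and it always favors the older client. We ask which restriction is responsible for the loss.

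Later work has followed several directions. With known channel statistics, asymptotic optimality is studied for Whittle's Index in [2], [3] and for threshold policies in [4]. Learning algorithms for unknown channels, which store past outcomes, are analyzed in [5], [6]. Closest to our question are the analyses of Round Robin over heterogeneous channels [7] and of Max-Age over adversarial channels [8]. Selection with probability proportional to a function of age arises in Fresh-CSMA [9]. We know of no earlier published guarantee approaching one for stationary policies that ignore the channel statistics, and of no lower bound covering all monotone policies.

In this paper, we show that the ages contain enough information, and that favoring the older client is the obstacle. Table I summarizes the results. We do not claim that the two lower bounds are tight.

**TABLE I.** Best ratio to the optimum as $M\to\infty$, in the worst case over bounded networks, for any fixed $T$. The classes are defined in Sec. II.

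| Class | Channel statistics and memory | Ratio |
|---|---|---|
| Age-only | not allowed | $1$ (Theorem 4) |
| Monotone | allowed | between $1.057$ and $2$ (Theorem 6, Remark 11) |
| Score | allowed | between $4/\pi$ and $2$ (Theorem 7, Remark 11) |

Several ideas are borrowed. Carrying information in delivery times is familiar from timing channels [10], and using the environment as memory from [11]. Our construction uses pairwise independent hashing [12]. The $4/\pi$ bound uses the invariance argument for estimating a scale parameter [13], and a pigeonhole argument over time scales in the spirit of [14].

Sec. II gives the model. Sec. III constructs the age-only policy, Sec. IV proves the lower bounds, and Sec. V concludes.

## II. SYSTEM MODEL

We use the model of [1]. At the start of each frame of $T$ slots, the base station (BS) replaces each client's packet with a new one. A client is *pending* until that packet is delivered. In each slot, the BS idles or transmits to one pending client. A transmission to client $i$ succeeds with probability $p_i$, independently of the past, and the BS learns the outcome immediately.

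The age of client $i$ satisfies $h_{k+1,i}=1$ if it has a delivery in frame $k$, and $h_{k+1,i}=h_{k,i}+1$ otherwise. Initial ages are arbitrary positive integers. Given weights $\alpha_i>0$, the cost of a non-anticipative policy $\eta$ is

$$J^\eta=\limsup_{K\to\infty}J_K^\eta,\qquad J_K^\eta=\frac1{KM}\sum_{k=1}^K\sum_{i=1}^M\alpha_i\,\mathbb E[h_{k,i}].$$

Let $J^*$ be the infimum over all such policies, and put

$$W=\sum_i\sqrt{\alpha_i/p_i},\qquad J_0=\frac{W^2}{2MT}.$$

By [1, Theorem 6],

$$J^*\ge L_B:=J_0+\frac1{2M}\sum_i\alpha_i.\tag{1}$$

A network is *$a$-bounded* if $a\le\alpha_i\le1/a$ and $a\le p_i\le1$ for all $i$.

**Definition 1.** All selection probabilities below are conditional on the past.

- A policy is *age-only* if its selection probabilities are a fixed function of the age vector, the weights, the slot's position in the frame and the pending set. It cannot use the $p_i$, the frame number or the history.
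- A policy is *monotone* if, of two pending clients with equal weights and different ages, the older is always at least as likely to be selected.
- A *score policy* selects each pending client $i$ in slot $t$ with probability $Z_t f(\alpha_i,h_{k,i})$, and idles with the remaining probability. Here $f\ge0$ is nondecreasing in age, and $Z_t\ge0$ is any function of the past.

Monotone and score policies may be designed with full knowledge of the network. Greedy is monotone, and so is every score policy. Score policies include uniform selection, uniform selection above a fixed age threshold, and the idealized protocol of [9].

## III. OPTIMALITY OF AN AGE-ONLY POLICY

An age records when a client was last served, and the BS chooses when to serve it. We use this freedom to store an estimate of $p_i$ in the age of client $i$. Clients with equal estimates are then served oldest first.

### A. Label Policy

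Let $M\ge2^{14}$, and let $L$ be the largest prime with $L^{14}\le M$. Identify $\mathbb F_L$ with $\{1,\dots,L\}$. Client 1 acts as a clock. Sort the other clients by weight and cut them into $L^2$ consecutive *groups*, with sizes differing by at most one. Index the groups by $g\in\mathbb F_L^2$, and let $\bar\alpha_g$ be the largest weight in group $g$.

Put $Q=L^{13}+(L-1)^2+2$. The *phase* of frame $k$ is $h_{k,1}\bmod Q$. Each phase carries a word $(\sigma_g)_g$, with one letter in $\{1,\dots,L\}$ for each group. The phases are ordered as follows.

1. The *clock frame* is phase 0. All its letters are 1.
2. The *probing period* starts with an opening frame whose letters are all 1. Then come $L-1$ sweeps. Each sweep has $L-1$ frames, carrying the constant words $L,L-1,\dots,2$ in that order.
3. The *data period* has $L^{13}$ frames. Each word $\sigma_g=u+v\cdot g$, with $u\in\mathbb F_L$ and $v\in\mathbb F_L^2$, appears $L^{10}$ times.

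The *label* $\ell_i$ of a client $i$ in group $g$ is the $g$-th letter of the word at phase $h_{k,1}-h_{k,i}\bmod Q$. A *class* $c=(g,\ell)$ consists of the $M_c$ clients of group $g$ with label $\ell$. It is *open* when $\sigma_g=\ell$. Define the demands

$$D_c=\left(M_c+\frac M{L^4}\right)\sqrt{\frac{\bar\alpha_gL}{\ell}},\qquad D=\sum_cD_c.$$

*In the clock frame, the Label policy transmits once to client 1. In the opening frame, it transmits once to a uniformly chosen client other than 1. In a sweep frame of phase $\varphi$, it transmits once to client $i$ if $i$ is the only client other than 1 with $h_{k,i}<\varphi$ and the frame's letter is $\ell_i+1$. In each data slot, it picks an open class with probability proportional to $D_c$ and serves that class's oldest pending member, breaking ties by index. Otherwise it idles.*

A single transmission uses the first slot of its frame. The policy is age-only and does not depend on $a$.

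**Lemma 2 (Labels).** *Labels change only in probing periods, and at most one client changes label in each period. The law of $\ell_i$ at the end of successive probing periods converges to $1+\mathrm{Bin}(L-1,p_i)$.*

*Proof.* Client 1 is served only at phase 0, so the phase advances by one modulo $Q$ in every frame. A label therefore changes only on delivery, when it becomes the group's letter in the delivery frame. Data deliveries preserve it.

Consider a complete probing period. If the opening transmission fails, nothing else is sent. If it succeeds, its recipient gets label 1 and is the only client passing the age test. It then receives exactly one transmission per sweep, because the letters decrease, and each success raises its label by one. In an initial incomplete period, the set of clients passing the age test is constant, so at most one is served.

Finally, client $i$ receives a successful opening transmission with probability $p_i/(M-1)$ in every cycle. ∎

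### B. Performance Guarantee

In this subsection, $C$ denotes constants depending only on $a$ and $T$. In an $a$-bounded network,

$$\frac M{CL^4}\le D_c\le\frac{CM}{L^{3/2}},\qquad \frac MC\le D\le CM\sqrt L.\tag{2}$$

Let $R_{k,i}$ count the frames from $k$ through the next delivery to $i$. For $i\ge2$, let $\mathcal A_i$ consist of $i$ and the members of its class that precede it in service order at the start of frame $k$. Put $s_i=\sum_{j\in\mathcal A_i}1/p_j$.

**Lemma 3 (Waiting Time).** *If client $i$ is in class $c$ at the start of frame $k$, then*

$$\mathbb E[R_{k,i}\mid\vec h_k]\le\left(1+\frac C{\sqrt L}\right)\frac{D\,s_i}{TD_c}+\frac{CM}L.$$

*Proof.* Class $c$ is open in a fraction $1/L$ of the data frames. Given that it is open, the letter of any other group is uniform. The total demand of the open classes thus has mean at most $D_c+D/L$. By Jensen's inequality and (2), the probabilities of picking $c$ during one data period sum to at least

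$$\frac{TL^{13}D_c}{LD_c+D}\ge\frac{TQ\,D_c}{(1+C/\sqrt L)D},\tag{3}$$

where the demands are those of that period.

Until $i$ is delivered, no client overtakes it. Each pick of $c$ is therefore a transmission to a member of $\mathcal A_i$ that has had no delivery since frame $k$ began. The expected number of these picks, which equals the expected sum of their conditional probabilities, is at most $s_i$.

Any $r-1$ consecutive frames contain at least $r/Q-3$ complete data periods. Since $s_i\le CM/L^2$ and $Q\le2M/L$, (2) and (3) give $\mathbb E R_{k,i}\le CL^3M$ from every state. Markov's inequality and the Markov property then give

$$\mathbb E(R_{k,i}-L^7M)^+\le CM/L.$$

During the first $L^7M$ frames, at most $L^7M/Q+2\le M/L^5$ clients change label. Every demand stays within a factor $1\pm1/L$ of its value at frame $k$. Applying (3) to $\min(R_{k,i},L^7M)$ completes the proof. ∎

**Theorem 4 (Performance of the Label Policy).** *For every $a$ and $T$ there is a constant $C$ such that, in every $a$-bounded network with $M\ge2^{14}$ and from every initial state,*

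$$J^{\mathrm{Label}}\le(1+CM^{-1/28})J_0\le(1+CM^{-1/28})J^*.$$

*Proof.* Between two deliveries, the ages increase from 1 while the values $R_{k,i}$ decrease to 1. Hence $\sum_{k\le K}h_{k,i}\le\sum_{k\le K}R_{k,i}+h_{1,i}R_{1,i}$, and it suffices to bound the waiting times. For the clock, $\mathbb ER_{k,1}\le Q/a$.

In a class $c=(g,\ell)$,

$$\sum_{i\in c}s_i\le\frac L\ell\,\frac{M_c(M_c+1)}2+M_c\sum_{j\in c}\left(\frac1{p_j}-\frac L\ell\right)^+.$$

Multiply by $\bar\alpha_g/D_c$. The first term becomes at most $D_c/2$, and the second at most $C\sum_{j\in c}(\ell/L-p_j)^+$. With $\Xi=\sum_{j\ge2}(\ell_j/L-p_j)^+$, Lemma 3 gives

$$\sum_i\alpha_i\mathbb ER_{k,i}\le\left(1+\frac C{\sqrt L}\right)\frac{\mathbb E[D^2/2+CD\,\Xi]}T+\frac{CM^2}L.\tag{4}$$

If $\ell\sim1+\mathrm{Bin}(L-1,p)$, then

$$\mathbb E[L/\ell]=\frac{1-(1-p)^L}p\le\frac1p,\qquad \mathbb E(\ell/L-p)^2\le\frac1L.$$

The terms $M/L^4$ contribute at most $CM/L$ to $D$. Because the groups are sorted, replacing weights by group maxima increases $W$ by at most $CM/L^2$. A client in mid-probe changes $D$ and $\Xi$ by at most $C\sqrt L$. Lemma 2 and Minkowski's inequality now give

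$$\limsup_k\|D\|_2\le W+CM/L,\qquad \limsup_k\|\Xi\|_2\le CM/\sqrt L.$$

Substitute these bounds in (4), and use $M/C\le W\le CM$. This yields $J^{\mathrm{Label}}\le(1+C/\sqrt L)J_0$. Bertrand's postulate gives $L\ge M^{1/14}/2$, and (1) gives $J_0\le J^*$. ∎

The exponents are not optimized. The policy shows what is achievable and is not intended for networks of practical size.

## IV. AGE OF INFORMATION LOWER BOUNDS

### A. A Family of Networks

For rational $\beta>1$ and $n\ge2$, the network $\mathcal N(\beta,n,m)$ has *types* $j=0,\dots,n-1$. Type $j$ has $M_j=m\beta^{-j}$ clients, each with weight 1 and success probability $\beta^{-2j}$. We let $m\to\infty$ through values that make every $M_j$ an integer.

Each type contributes $m$ to $W=nm$. For fixed $\beta$ and $n$, Theorem 4 gives $J^*/J_0\to1$. It therefore suffices to bound $J^\eta/J_0$ from below. We use the capacity constraint

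$$\sum_i\frac{\mathbb E[\text{deliveries to }i\text{ in }K\text{ frames}]}{p_i}\le KT.\tag{5}$$

### B. Monotone Policies

A monotone policy cannot keep serving the reliable clients without also transmitting to older, less reliable ones. It must then either deliver to the latter too early or let the former wait too long. The next lemma quantifies this trade-off.

**Lemma 5 (Trade-off).** *Consider a monotone policy in $\mathcal N(5,n,m)$. Condition on the history through a frame with a delivery to client $i$ of type $j\ge1$, and fix a window of frames starting with the next one. Let $\mathcal S$ be the event that $i$ has no delivery in the window. Let $Y$ count the clients of type $j-1$ with at most one delivery in it. Then*

$$\mathbb E[\mathbf 1_{\mathcal S}Y]\ge M_{j-1}\,\mathbb P(\mathcal S)^{26}-1.$$

*Proof.* Define $\mathcal S_t$ and $Y_t$ using the first $t$ slots of the window. On $\mathcal S_t$, let $q$ be the probability of selecting $i$ in the next slot.

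A pending client of type $j-1$ that already had a delivery in the window is strictly younger than $i$. It is selected with probability at most $q$. Thus $Y_t$ drops by one with probability at most $25p_iqY_t$, while $i$ is delivered with probability $p_iq$.

These events are disjoint, and $(1+1/y)^{1/25}\le1+1/(25y)$. It follows that $\mathbf 1_{\mathcal S_t}(Y_t+1)^{-1/25}$ is a supermartingale. Hölder's inequality gives

$$\mathbb P(\mathcal S)^{26}\le\mathbb E[\mathbf 1_{\mathcal S}(Y+1)^{-1/25}]^{25}\;\mathbb E[\mathbf 1_{\mathcal S}(Y+1)]\le\frac{\mathbb E[\mathbf 1_{\mathcal S}(Y+1)]}{M_{j-1}+1}.\qquad∎$$

**Theorem 6 (Lower Bound for Monotone Policies).** *For every $T$ and $n\ge2$, the networks $\mathcal N(5,n,m)$ satisfy*

$$\liminf_{m\to\infty}\ \inf_{\eta\ \mathrm{monotone}}\frac{J^\eta}{J^*}\ge1.0576\left(1-\frac{0.056}n\right).$$

*The right side exceeds $1.027$ for $n=2$, $1.05$ for $n=8$, and $1.057$ for $n\ge100$.*

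*Proof.* Put $\gamma=0.0545$, $b=1/(1-\gamma)>1.0576$ and $x_j=bW5^j/T$. For each client, cut frames $1,\dots,K$ into pieces after every frame with a delivery to it. For type $j$, write a piece's length as $\xi x_j$.

Let $E_j^-$, $E_j^+$ and $\nu_j$ be $x_j/(KM_j)$ times the expected type-$j$ totals of $(1-\xi)_+^2$, of $(\xi-1)_+^2$, and of deliveries, respectively. Write $\bar\nu=\frac1n\sum_j\nu_j$. By (5), $\bar\nu\le b$.

A piece of length $I$ contributes at least $I^2/2$ to the sum of ages. Expanding $(\xi-1)^2$ therefore gives, as $K\to\infty$,

$$\frac1n\sum_j(E_j^-+E_j^+)\le\frac{J_K^\eta}{bJ_0}-2+\bar\nu+o(1).\tag{6}$$

We next show that, for large $m$ and $j\ge1$,

$$E_j^-+E_{j-1}^+\ge\gamma\nu_j-o(1).\tag{7}$$

Fix a client $i$ of type $j$ and a delivery to it at least $x_j+1$ frames before the horizon ends. Let its next delivery come $\xi x_j$ frames later. For a client $i'$ of type $j-1$, let $\zeta x_j$ count the frames through the earlier of that next delivery and the second subsequent delivery to $i'$.

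These frames form at most two runs, each inside a piece of $i'$. By convexity, the runs' values of $(\text{length}/x_{j-1}-1)_+^2$ sum to at least $\frac12(5\min(\zeta,1)-2)_+^2$, even after truncation at the horizon. Runs belonging to different deliveries to $i$ are disjoint, and $(y-1)_+^2$ is superadditive on $y\ge0$. We may therefore add these contributions to bound $E_{j-1}^+$ from below.

Since $x_{j-1}=x_j/5$, it suffices for (7) that, conditional on the history,

$$\mathbb E(1-\xi)_+^2+\operatorname*{avg}_{i'}\ \mathbb E\,\tfrac52\big(\min(\zeta,1)-0.4\big)_+^2\ge\gamma.$$

Put $S(y)=\mathbb P(\xi>y)$. By Lemma 5, the left side is at least

$$\int_{0.4}^1\Big[2(1-y)(1-S(y))+5(y-0.4)S(y)^{26}\Big]dy-\frac1{M_{j-1}}.$$

For $A,B>0$ and $S\ge0$,

$$A(1-S)+BS^{26}\ge A-\tfrac{25}{26}A\big(A/(26B)\big)^{1/25}.$$

Substituting $y=0.4+0.6t$ and evaluating a Beta integral, the integral above is at least

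$$0.72\int_0^1(1-t)\left[1-\frac{25}{26}\left(\frac{1-t}{65t}\right)^{1/25}\right]dt=0.36\left(1-65^{-1/25}\frac{\pi/25}{\sin(\pi/25)}\right)>0.05455.$$

This proves (7) for large $m$.

For type 0, the inequality $(1-\xi)_+^2\ge\gamma-0.056\,\xi$ gives $E_0^-\ge\gamma\nu_0-0.056$. Combining this with (6) and (7),

$$\frac{J^\eta_K}{bJ_0}\ge2-(1-\gamma)\bar\nu-\frac{0.056}n-o(1)\ge1-\frac{0.056}n-o(1).\qquad∎$$

### C. Score Policies

**Theorem 7 (Lower Bound for Score Policies).** *For every $T$ and $\varepsilon>0$ there are $\beta$ and $n$ such that, for all large $m$, every score policy in $\mathcal N(\beta,n,m)$ satisfies $J^\eta\ge(4/\pi-\varepsilon)J^*$.*

The difficulty is that $Z_t$ is arbitrary. We show that it is nearly constant on most time scales. A client on such a scale behaves like a renewal process, and no score function suits all types at once.

We may assume $J^\eta\le2J_0$. Write $f(h)=f(1,h)$ and set $f(0)=0$. We now measure time in slots, and put $\kappa=4/\pi$ and $x_j=W\beta^j$. Fix a small $\delta>0$ and an integer $N\ge2$.

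Partition time into *level-$r$ blocks* of $d_r=Tn^3mN^r$ slots, for $0\le r\le r^*$, where $r^*$ is the largest $r$ with $d_r\le x_{n-1}$. A block of level $r\ge1$ has $N$ children. Let $z$ be the average of $Z_t$ over its first child. The block is *regular* if $z>0$ and the average over every child lies in $[(1-\delta)z,(1+\delta)z]$. Bars on $\mathbb P$ and $\mathbb E$ include a uniform choice of block in a horizon that is a multiple of $d_{r^*}$.

**Lemma 8 (Regular Blocks).** *Fix $T,\beta,N,\delta,\varepsilon$. If $n$ and then $m$ are large enough, every score policy with $J^\eta\le2J_0$ has $f\not\equiv0$ and satisfies, over all long enough horizons,*

$$\frac1{r^*}\sum_{r=1}^{r^*}\bar{\mathbb P}(\text{the level-}r\text{ block is not regular})\le\varepsilon.$$

Put $F(x)=\int_0^xf(\lfloor u/T\rfloor)\,du$, with $F(x)=0$ for $x\le0$, and let $G(v)=\sup\{x:F(x)\le v\}$. Since $F$ is convex, $G$ is increasing and concave, so

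$$\min(t,1)G(v)\le G(tv)\le\max(t,1)G(v).\tag{8}$$

Let $U$ be exponential with mean 1, and define

$$\tilde\xi=\frac{G(Ue^{2s}/z)}{We^s},\qquad\Psi(s,z)=\frac{\mathbb E\tilde\xi^2+\kappa}{\mathbb E\tilde\xi}.$$

Here $\tilde\xi$ is the idealized, normalized inter-delivery time of a client with success probability $e^{-2s}$ when $Z_t=z$.

**Lemma 9 (Averaging over Types).** *There is an absolute constant $K_0$ such that $\psi=\min(\Psi,K_0)$ is $3K_0$-Lipschitz in $s$ and, for every $z>0$ and every interval $I$,*

$$\int_I\psi(s,z)\,ds\ge2\kappa|I|-K_0.$$

The deliveries to a type-$j$ client $i$ cut a block $B$ into pieces. Writing their lengths as $\xi x_j$, define

$$\mathcal C_i(B)=\frac{x_j}{|B|}\left(\sum\xi^2+\kappa\cdot\#\{\text{deliveries to }i\text{ in }B\}\right).$$

**Lemma 10 (Cost of a Block).** *There is an absolute constant $C$ with the following property. If $\varepsilon<1$, $\delta\le\varepsilon^2/C$ and $d_{r-1}/\delta\le x_j\le\delta d_r$, then every level-$r$ block $B$ and every type-$j$ client $i$ satisfy*

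$$\mathbb E\,\mathcal C_i(B)\ge(1-\varepsilon)\,\mathbb E\big[\mathbf 1_{B\ \mathrm{regular}}\,\psi(j\log\beta,z)\big]-\varepsilon.$$

The three lemmas are proved in Appendices A–C.

*Proof of Theorem 7.* Choose $\delta$ as in Lemma 10, and choose $\beta$ with $3K_0\log\beta\le\varepsilon$. Choose $N$ so large that $n'=\lfloor\log(\delta^2N)/\log\beta\rfloor$ satisfies

$$n'\log\beta\ge\max\{K_0/\varepsilon,\ (1-\varepsilon)\log N\}.$$

To each level $1\le r\le r^*$, assign $n'$ consecutive types with $d_{r-1}/\delta\le x_j\le\delta d_r$. These sets of types are disjoint. Since $r^*\log N=n\log\beta-O(\log n)$, at least $(1-2\varepsilon)n$ types are assigned when $n$ is large.

By Lemma 9, for every $z$, the average of $\psi(j\log\beta,z)$ over the types of one level is at least $2\kappa-2\varepsilon$. Lemmas 8 and 10 then give

$$\frac1n\sum_{j\ \mathrm{assigned}}\frac1{M_j}\sum_{i\text{ of type }j}\bar{\mathbb E}\,\mathcal C_i\ge2\kappa-O(\varepsilon).$$

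On the other hand, a slot's position within its piece is at most $T(h_{k,i}+1)$. Also $nM_jx_j=W^2$ and $x_j/(nM_j)=\beta^{2j}$. By (5), the left side is at most $(J_K^\eta+1)/J_0+\kappa$.

Since $J_0\to\infty$, we obtain $J^\eta/J_0\ge\kappa-O(\varepsilon)$ for large $m$. Rescaling $\varepsilon$ completes the proof. ∎

**Remark 11.** The upper bounds in Table I are elementary. Select among pending clients with probability proportional to $\alpha_ih_{k,i}$. Put $w_i=\sqrt{\alpha_i/p_i}$ and $V_k=\sum_i(w_iW/T+\alpha_i)h_{k,i}$. Let $H_k=\sum_i\alpha_ih_{k,i}$, and let $H'$ be the same sum over the pending clients.

By Cauchy–Schwarz, each slot removes at least $H'/T$ in expectation from the $w_iW/T$ part of $V_k$. Over the frame, this is at least the expected final value of $H'$. The $\alpha_i$ part loses exactly $H_k$ minus that final value. Aging adds $2ML_B$, so the drift of $V_k$ is at most $2ML_B-H_k$. This score policy therefore has $J^\eta\le2L_B$ in every network.

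## V. CONCLUDING REMARKS

This paper separated two restrictions of the Greedy policy. In large bounded networks with a fixed frame length, seeing only the ages costs nothing asymptotically, because delivery times can store channel estimates. Always favoring the older client costs a factor of at least $1.057$ in the worst case, and score policies lose at least $4/\pi$. We have not determined the best ratio for general monotone policies. Finding a near-optimal age-only policy for networks of moderate size is a further open problem.

## APPENDIX A: PROOF OF LEMMA 8

We first confine $Z_t$ to a range whose endpoints have ratio polynomial in $n$. Put $h_0=n^3m$ and $f_0=f(h_0)$. A level-0 block has $h_0$ frames. The first block of each level is a vanishing fraction of the horizon and can be ignored.

*Lower end.* In a level-0 block, each type-0 client either receives a transmission at age at most $h_0$, or has age at least $h_0$ in some frame. In the second case, its ages over this block and the preceding one sum to at least $h_0^2/2$.

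Since $MJ^\eta\le n^2m^2$, at most $5m/n$ clients per block are of the second kind, on average over long horizons. In particular, $f_0>0$ when $n>5$.

Put $\underline Z=1/(nd_0f_0)$. Consider transmissions to type-0 clients of age at most $h_0$, made while the running sum of $Z_t$ in the block, including the current slot, is below $d_0\underline Z$. Their expected number is at most $mf_0d_0\underline Z=m/n$. Hence

$$\bar{\mathbb P}(\text{the level-0 average of }Z_t\text{ is below }\underline Z)\le6/n.\tag{9}$$

*Upper end.* Choose a type $j$ with $n^4\le\beta^j\le\beta n^4$. Its deliveries in any $d_0$ slots are stochastically dominated by a binomial variable with mean $d_0\beta^{-2j}\le TM_j/n$. For $n\ge4T$, they reach $M_j/2$ with probability at most $e^{-M_j/12}$.

Otherwise, at least $M_j/2$ clients are pending with age at least $h_0$ in the next slot. Since selection probabilities sum to at most one, this forces $Z_t\le\overline Z:=2/(M_jf_0)$. A block has $O(m)$ slots for fixed $n$, so the bound holds throughout it with probability tending to one as $m\to\infty$. Moreover, $\overline Z/\underline Z\le2T\beta n^8$.

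*Most levels are regular.* Choose a slot uniformly. Let $A_r$ be the average of $\min(Z_t,\overline Z)$ over its level-$r$ block, and put

$$u_r=\frac{A_{r-1}+\underline Z}{A_r+\underline Z}.$$

Then $\bar{\mathbb E}u_r=1$, and telescoping gives

$$\sum_{r=1}^{r^*}\bar{\mathbb E}[u_r-1-\log u_r]\le\log(1+\overline Z/\underline Z)=O(\log n).$$

The summands are nonnegative and $r^*=\Theta(n)$. Averaged over levels, the probability that some child of the block has $|u_r-1|>\delta/9$ is therefore $O(\log n/n)$.

If $A_r<\underline Z/2$, more than half of the block's level-0 sub-blocks have truncated average below $\underline Z$. By (9), this has probability at most $12/n+o(1)$ as $m\to\infty$.

Outside these events, and when truncation has no effect, every child's average is within a factor $1\pm\delta/3$ of the positive block average. The block is then regular. ∎

## APPENDIX B: PROOF OF LEMMA 9

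Fix $z$, and put $g(s)=G(e^{2s}/z)/(We^s)$ and $\theta=2/\sqrt\pi$. Then

$$\tilde\xi=\sqrt U\,g\big(s+\tfrac12\log U\big),\qquad\theta^2=\kappa,\qquad\mathbb E\big[\sqrt U(\sqrt U-\theta)\big]=0.$$

By (8), $\log g$ is 1-Lipschitz and $\min(U,1)g(s)\le\tilde\xi\le\max(U,1)g(s)$. It follows that $\log\Psi$ is 3-Lipschitz, which gives the Lipschitz claim. Also $\Psi\ge\mathbb E\tilde\xi\ge g(s)/2$.

Let $\mu=\mathbb E\tilde\xi$. The inequalities $\mathbb E(\tilde\xi-\theta\mu\sqrt U)^2\ge0$ and $1/\mu\ge2-\mu$ give

$$\Psi\ge2\kappa+2\theta\,\mathbb E\big[\tilde\xi(\sqrt U-\theta)\big]=2\kappa+\Omega'(s),$$

where

$$\Omega(s)=2\theta\,\mathbb E\left[\sqrt U(\sqrt U-\theta)\int_{\log\theta}^{\frac12\log U}g(s+v)\,dv\right].$$

The expression inside this expectation is nonnegative. Since $\log g$ is 1-Lipschitz, there is an absolute $C$ with $g/C\le\Omega\le Cg$ and $|\Omega'|\le Cg$.

Put $\Omega_0=6C$. Where $\Omega\ge\Omega_0$, we have $\Psi\ge3>2\kappa$. Where $\Omega<\Omega_0$, the quantity $2\kappa+\Omega'$ is bounded by an absolute constant. Choose $K_0$ larger than that constant, $2\kappa$ and $\Omega_0$. Then, almost everywhere,

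$$\psi\ge2\kappa+\frac d{ds}\min(\Omega,\Omega_0).$$

Integrating proves the lemma. ∎

## APPENDIX C: PROOF OF LEMMA 10

Here $C$ denotes absolute constants. Write $x=x_j$, $p=p_i$ and $d=d_{r-1}$. The assumptions imply $p\le\delta$ and $d\ge T$. Condition on the history through the first child. If $z=0$, the claim is trivial, so assume $z>0$.

*Inter-delivery times.* Call $-\log(1-\text{delivery probability})$ the hazard of a slot. After each delivery following the first child, draw an independent unit exponential variable $U$. Let the next delivery occur when the accumulated hazard reaches $U$. By memorylessness, this leaves the law of the process unchanged.

Consider such a complete interval of $X$ slots inside a regular block. In its $u$-th slot, the client's score lies between $f(\lfloor u/T\rfloor)$ and $f(\lfloor u/T\rfloor+1)$. Bound the score on each child by its endpoint values and sum over children. This gives

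$$(1-\delta)\,pzF(X-3d)\le U\le\frac{1+\delta}{1-\delta}\,pzF(X+3d).$$

By (8) and $d\le\delta x$, the normalized length $\xi=X/x$ satisfies

$$|\xi-\tilde\xi|\le3\delta(1+\tilde\xi).\tag{10}$$

*A random walk.* Put $\lambda=(1-\varepsilon)\psi(j\log\beta,z)$ and $q(\xi)=\xi^2-\lambda\xi+\kappa\ge-C$. By (10),

$$q(\xi)\ge\Gamma:=q(\tilde\xi)-C\delta(1+\tilde\xi^2).$$

The successive variables $\Gamma$ are independent and identically distributed. The definition of $\Psi$ gives $\mathbb Eq(\tilde\xi)\ge\varepsilon(\mathbb E\tilde\xi^2+\kappa)$. For our choice of $\delta$, it follows that $\Gamma\ge-C$ and $\mathbb E\Gamma\ge\varepsilon/2$.

We claim that $\mathbb Ee^{-t\Gamma}\le1$ for some $t\ge\varepsilon/C$. Let $g=g(j\log\beta)$ as in Appendix B.

- If $g$ exceeds a large absolute constant, then $\mathbb P(\Gamma\le1)\le C/g$, and $t=1$ works.
- Otherwise $\mathbb E\Gamma^2\le C$, and the claim follows from $e^{-u}\le1-u+u^2$ for $u\ge-1$.

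Let $S_{\min}\le0$ be the infimum of the partial sums of the $\Gamma$'s. The maximal inequality for nonnegative supermartingales gives $\mathbb P(S_{\min}\le-u)\le e^{-tu}$. Hence $\mathbb ES_{\min}\ge-C/\varepsilon$.

*The block cost.* By definition,

$$\frac{|B|}x\big(\mathcal C_i(B)-\lambda\big)=\sum_{\text{pieces}}q(\xi)-\kappa.$$

Pieces within the first child have $\xi\le\delta$ and hence $q(\xi)\ge0$. All but at most two of the other pieces are the complete intervals considered above. Since $\mathcal C_i(B)\ge0$ on irregular blocks, on every sample path

$$\mathcal C_i(B)\ge\lambda\mathbf 1_{B\ \mathrm{regular}}+\frac x{|B|}(S_{\min}-C).$$

Taking expectations and using $x/|B|\le\delta$ proves the lemma. ∎
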